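# Componentwise MCMC with a shared core of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single component samplers are attractive in high dimensional inverse problems, but accurate data can make them arbitrarily slow. Haario, Saksman and Tamminen suggested sampling the correlated parameters in small groups and the rest one at a time. We show that disjoint groups cannot work in general, and that one small group shared by all updates does.

We consider posteriors in $\mathbb R^d$ with independent log-concave priors and a log-concave likelihood depending on $r$ linear measurements. No smoothness is assumed, and the measurement matrix and the noise level are arbitrary. The matrix and the posterior covariance determine a *core* of $O(r\log^5(d/\eta))$ parameters. The remaining parameters satisfy the Efron–Stein inequality of independent variables, up to a factor $1+1/\log(d/\eta)$ and an additive error $\eta\|f\|_\infty^2$. Consequently, exact conditional updates of the core together with $s$ random other parameters reach accuracy $\varepsilon$ from an $M$-warm start in $O((d/s)\log(2M/\varepsilon))$ steps, when $\eta=\varepsilon/(2M^2)$. The size of the core is optimal up to logarithms.

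Keywords: Markov chain Monte Carlo, Gibbs sampler, blocking, log-concave distribution, inverse problem.
Mathematics Subject Classification: 65C05, 65C40, 60J22

## 1 Introduction

In many inverse problems the unknown parameters far outnumber the quantities that the data determine. The prior then often treats the parameters, or their coefficients in a suitable basis, as independent, and it may impose positivity, bounds or sparsity. Sampling such a prior componentwise is trivial. However, a single accurate measurement of the sum of the parameters already blocks almost every single component move. We ask how many parameters must be moved together to recover the efficiency of the independent case.

### 1.1 Earlier convergence results

For smooth, strongly log-concave targets, Ascolani, Lavenant and Zanella [1] bound the number of Gibbs sweeps in terms of the condition number. In an inverse problem this number diverges as the noise decreases, and it is infinite for Laplace priors and for hard constraints.

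Without smoothness, the general bounds grow faster than linearly in $d$. For isotropic convex bodies, Kook and Vempala [16] obtain relaxation times $O(d^2\log d)$ for hit-and-run and $O(d^3\log d)$ for its single component version.

Sharp results are known for special models with one constraint and much symmetry. Examples are conservative spin and collision models [2, 4] and the simplex [5].

### 1.2 Grouping of parameters

The single component adaptive Metropolis algorithm (SCAM) of Haario, Saksman and Tamminen [13] is a componentwise form of their adaptive Metropolis algorithm [12]. They offer two remedies for correlation.

The first is to rotate the sampling directions. This is well suited to Gaussian priors, as are likelihood-informed subspaces [9], but it destroys the product structure of a non-Gaussian prior.

The second [13, Sec. 5.2] is to treat small sets of correlated parameters as groups and the others separately. Grouping has been studied through operator comparisons [17], for Gaussian targets [19], and empirically [20]. Informative coordinates have also been selected in order to approximate posteriors with Laplace priors [11].

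To our knowledge, no earlier result shows that small groups suffice uniformly over log-concave priors, measurement matrices and noise levels.

### 1.3 Purpose of the paper

We prove such a result. Suppose that the priors are independent and log-concave, and that the likelihood is a log-concave function of $r$ linear measurements. Let $0<\eta<1/2$ and $L=\log(d/\eta)$. We find a set $G$ of at most $CrL^2\log^3d$ parameters whose complement $F$ satisfies

$$
\operatorname{Var}f(X_F)\le\Big(1+\frac1L\Big)\sum_{i\in F}\mathbb E\operatorname{Var}\big(f(X_F)\mid X_{F\setminus\{i\}}\big)+\eta\|f\|_\infty^2 \tag{1}
$$

for every bounded $f$, where $X$ follows the posterior. For independent variables the best constant is $1$.

The algorithm is described in Sec. 2, and examples and variants follow in Secs. 3 and 4. Appendix A shows that the updated sets must overlap and must be allowed more than $r$ elements. The main result, Theorem 1, is stated and proved in Appendix B. Throughout, $c$ and $C$ denote positive absolute constants, and $d\ge2$.

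## 2 Componentwise sampling with a core

### 2.1 The targets

Let $\pi$ be a probability density on $\mathbb R^d$ of the form

$$
\pi(x)\propto\exp\Big(-\sum_{i=1}^dV_i(x_i)-\Phi(Ax)\Big). \tag{2}
$$

Here $A$ is an $m\times d$ matrix with columns $a_i$. The functions $V_i$ and $\Phi$ are convex and lower semicontinuous, and may take the value $+\infty$. We write $\Sigma$ for the covariance matrix of $\pi$, $\sigma_i^2$ for its diagonal entries, and $R$ for the correlation matrix.

We fix $\gamma\ge0$ and $r\ge1$ in either of two ways.

**(I)** $\gamma=0$ and $r\ge\operatorname{rank}A$. Nothing more is required of $\Phi$.

**(II)** $\gamma>0$, the function $\Phi$ is finite with $(1/\gamma)$-Lipschitz gradient, and

$$
r\ge\gamma^{-1}\operatorname{tr}(A\Sigma A^T)+\operatorname{tr}\big[H(H+\gamma I)^{-1}\big],\qquad H=\sum_i\sigma_i^2a_ia_i^T .
$$

Case (II) allows many measurements. For a Gaussian prior and Gaussian noise of variance $\gamma$, each of its two terms is at most the usual effective dimension of the problem.

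### 2.2 The algorithm

Fix a core $G\subset\{1,\dots,d\}$. Let $F$ be its complement, $n=|F|$, and $1\le s\le n$. One step is as follows.

1. Choose a subset $T\subset F$ of size $s$ uniformly at random.
2. Draw the parameters in $G\cup T$ from their conditional distribution under $\pi$, given all the others.

The transition kernel $P_s$ is an average of orthogonal projections in $L^2(\pi)$. Its Dirichlet form is

$$
\mathcal E_s(f)=\mathbb E_T\,\mathbb E\operatorname{Var}\big(f(X)\mid X_{F\setminus T}\big).
$$

### 2.3 Choosing the core

The core has two parts, $G=G_1\cup G_2$. The first removes the large eigenvalues of the correlation matrix. With $J$ the complement of $G_1$, we require

$$
R_{JJ}\preceq\lambda I. \tag{3}
$$

The second part, $G_2\subset J$, compensates for the effect of the other parameters on the measurements. For weights $w\in[0,1]^J$ put

$$
\Gamma_w=\gamma I+\sum_{j\in J}w_j\sigma_j^2a_ja_j^T .
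$$

We require weights supported on $G_2$ such that

$$
w_j\sigma_j^2a_ja_j^T\preceq\delta\,\Gamma_w\quad(j\in G_2),\qquad
\sigma_i^2a_ia_i^T\preceq\delta\,\Gamma_w\quad(i\in F). \tag{4}
$$

The second inequality says that a typical change in a parameter of $F$ can be offset, up to the noise, by a small change in $G_2$. The first says that no single member of $G_2$ is indispensable. This matters because some of them may lie at the boundary of their range.

We shall take $\lambda$ to be an absolute constant and $\delta=c/(L^2\log^2d)$. Both conditions involve only $A$, $\gamma$ and $\Sigma$.

## 3 Examples

- **Regression with many covariates.** Linear, logistic, probit and Poisson regression with $r$ observations have the form (2) under independent Laplace, elastic net or box priors. The design and the responses are arbitrary.

- **Tomography with few rays.** Nonnegative pixels with independent log-concave priors are covered when $r$ line integrals are observed with additive log-concave noise. The noise may be arbitrarily small.

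- **Polytopes.** Let $\{x\ge0:Ax=b\}$ be bounded and contain a strictly positive point, with $\operatorname{rank}A=r$. After eliminating $r$ basic variables, the uniform distribution has the form (2) with rank at most $r$. The eliminated variables join the core.

Take $s$ comparable to $|G|$, and suppose $|G|\le d/2$. Theorem 1 then reduces sampling from an $M$-warm start to $O((d/s)\log(2M/\varepsilon))$ log-concave sampling problems of dimension $O(r\log^5(2dM/\varepsilon))$. The total number of coordinates redrawn is $O(d\log(2M/\varepsilon))$.

## 4 Variants

### 4.1 Estimated covariance

The core may be chosen from an estimate $\widehat\Sigma$ obtained in a separate run. Suppose that $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$ and that (3) and (4) hold for $\widehat\Sigma$. Then they hold for $\Sigma$ with $4\lambda$ and $4\delta$, so Proposition 4 below applies with adjusted constants.

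### 4.2 Computing the first part of the core

Condition (3) is equivalent to $\operatorname{diag}(1_J)\preceq\lambda R^{-1}$. One may therefore solve the semidefinite program

$$
\text{maximize }\sum_iq_i\quad\text{subject to}\quad 0\le q_i\le1,\quad\operatorname{diag}(q)\preceq\lambda R^{-1}.
$$

The set $G_1=\{i:q_i<1/2\}$ satisfies (3) with $2\lambda$. It is at most twice as large as the smallest set satisfying (3) with $\lambda$.

## 5 Discussion

For the targets (2) with $r\log^5d$ much smaller than $d$, the picture in [13] of a few correlated parameters among many practically independent ones is correct, in the sense of (1). The near-independence appears only after the core has been integrated out. This is why the core has to take part in every update.

The theorem has limitations.

- It concerns exact conditional draws, random selection and a core that stays fixed during the run. We do not analyse Metropolis steps inside the groups, continued adaptation, or the cost of estimating $\Sigma$.
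- The additive error makes it a warm start result. We do not obtain a spectral gap.
- It is informative only when the bound on $|G|$ is less than $d$. Neither the constants nor the powers of the logarithms have been optimized.

## 6 Appendix A: Small or disjoint groups

**Proposition 1** *Let $1\le r<d$, and let $A$ be an $r\times d$ matrix in which any $r$ columns are independent. Take $V_i(x)=x^2/2$ and $\Phi(z)=|z|^2/(2\gamma)$. Let $P$ be a $\pi$-invariant kernel with one of the following properties.*

*(a) Each step changes at most $r$ coordinates.*

*(b) Each step changes only one set of a fixed partition of the coordinates into at least two nonempty sets.*

*Then there is an initial distribution $\mu\le2\pi$ with $\|\mu P^t-\pi\|_{TV}\ge1/4$ for all $t\le c_A\gamma^{-1/2}$, where $c_A>0$ depends only on $A$.*

*Proof.* We have $\mathbb E|AX|^2\le r\gamma$. So a stationary step $\Delta$ satisfies $\mathbb E|A\Delta|^2\le4r\gamma$. We shall find a linear function $f$ whose variance is bounded below in terms of $A$ alone, and such that $|f(\Delta)|\le C_A|A\Delta|$. Note that the projection of $X$ on $\ker A$ is standard normal and independent of the orthogonal projection.

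In case (a) we have $|\Delta|\le C_A|A\Delta|$. Take $f(x)=\theta\cdot x$ for a unit vector $\theta\in\ker A$.

In case (b), let $S$ be a set of the partition. Choose $r+1$ indices, some in $S$ and some outside, and a unit vector $\theta\in\ker A$ supported on them. All these entries of $\theta$ are nonzero, so $v=A_S\theta_S\ne0$. Take $f(x)=v\cdot A_Sx_S$. Then $\operatorname{Var}f\ge|v|^4$ and $|f(\Delta)|\le|v||A\Delta|$.

In both cases $f(X_0)$ is a centred normal variable and $\mathbb E(f(X_t)-f(X_0))^2\le C_A't^2\gamma$. Let $\mu$ be $\pi$ conditioned on $f>0$. For every $a>0$,

$$
\mu P^t(f\le0)\le2\pi(0<f<a)+2C_A't^2\gamma/a^2 .
$$

Choosing first $a$ and then $c_A$ small makes this at most $1/4$, whereas $\pi(f\le0)=1/2$. $\square$

## 7 Appendix B: Proof of the convergence

**Theorem 1** *Let $\pi$ have the form (2), with $\gamma$ and $r$ as in (I) or (II). Let $0<\eta<1/2$ and $L=\log(d/\eta)$. There is a core $G$, depending only on $A,\gamma,r,\eta$ and $\Sigma$, with*

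$$
|G|\le CrL^2\log^3d,
$$

*such that for $1\le s\le n=d-|G|$ and every bounded measurable $f$,*

$$
\operatorname{Var}_\pi f\le\Big(1+\frac1L\Big)\frac ns\,\mathcal E_s(f)+\eta\|f\|_\infty^2 . \tag{5}
$$

*Consequently, if $\mu$ is $M$-warm, that is $\mu\le M\pi$, then*

$$
\chi^2(\mu P_s^t\,\|\,\pi)\le Me^{-st/(2n)}+\eta M^2 . \tag{6}
$$

Inequality (1) is the case $s=1$, applied to functions of $x_F$. The factor $n/s$ is necessary, since $\mathcal E_s(f)\le(s/n)\operatorname{Var}_\pi f$ when $f$ depends on one coordinate in $F$.

The proof has three parts.

(i) A small set $G_1$ satisfying (3) exists (Proposition 2).

(ii) A small set $G_2$ satisfying (4) exists (Proposition 3).

(iii) Conditions (3) and (4) imply (5) (Proposition 4).

### 7.1 Tools

We use the following known facts.

- Marginals of log-concave functions are log-concave, and strong log-concavity is also preserved (Prékopa).
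- A density $e^{-U}$ with $\nabla^2U\succeq tI$ has covariance at most $I/t$ (Brascamp–Lieb).
- A log-concave distribution in dimension at most $2d$ satisfies $\operatorname{Var}g\le\kappa\|\operatorname{Cov}\|_{op}\,\mathbb E|\nabla g|^2$, where $\kappa=C\log d\ge1$ (Klartag [15]). In dimension one, $\kappa$ may be replaced by $12$ (Bobkov [3]).
- There is an absolute $c_1>0$ such that every log-concave density on $\mathbb R$ with mean $0$ and variance $1$ lies between $c_1$ and $1$ on $[-2c_1,2c_1]$ (see [18, Sec. 5]).

For a smooth density $e^{-U}$ and a vector field $u$, write $\nabla^*u=\nabla U\cdot u-\operatorname{div}u$. Two integrations by parts give Bochner's identity

$$
\mathbb E(\nabla^*u)^2=\mathbb E\big[\operatorname{tr}((\nabla u)^2)+\nabla^2U(u,u)\big]. \tag{7}
$$

It holds for compactly supported Lipschitz fields.

Call a smooth function *tame* if it and all its derivatives grow at most polynomially. Call $e^{-U}$ *regular* if $U$ is tame and strongly convex. For regular densities, (7) holds for all tame fields. Marginals and conditionals of regular densities are regular, and conditional expectations of tame functions are tame. This follows by differentiating under the integral sign, since conditional moments grow at most polynomially in the conditioning variables.

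**Smoothing.** Replace each convex function in the exponent of (2) by its Moreau envelope with parameter $1/N$. Then convolve it with a smooth symmetric kernel of support so small that it changes by at most $1/N$.

The sum of the envelopes increases to the original exponent, which grows at least linearly. By convexity and compactness, a linear lower bound therefore holds uniformly for large $N$. So the new densities converge in total variation and in second moments. This remains true if $|x|^2/N$ is added to the exponent, which makes them regular.

The bound $\nabla^2\Phi\preceq I/\gamma$ of case (II) is preserved. If the quadratic term is not added, a function that is affine on an open set has approximants that are affine near any given compact subset, for large $N$.

### 7.2 The correlated parameters

**Proposition 2** *There is a set $G_1$ with $|G_1|\le Cr\log^2d$ for which (3) holds with $\lambda=1201$.*

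The idea is that the likelihood can confine only about $r$ coordinates, so that the others are confined by their own priors.

**Lemma 1** *Let $X$ have a regular density of the form (2), in any dimension, with $\Phi$ and the $V_i$ tame and each $V_i$ strongly convex. Put*

$$
e_i=\operatorname{Cov}\big(a_i\cdot\nabla\Phi(AX),\,X_i\big).
$$

*(a) We have $e_i\ge0$ and $\sum_ie_i\le\operatorname{rank}A$. In case (II) also $\sum_ie_i\le\gamma^{-1}\operatorname{tr}\operatorname{Cov}(AX)$.*

*(b) If $e_i\le1/2$, then every tame function $g$ of $X_i$ satisfies*

$$
(\mathbb Eg)^2\le100\operatorname{Var}(X_i)\,\mathbb E\big[g'^2+V_i''g^2\big].
$$

*Proof.* (a) The density of $X_i$ is $e^{-U}$ with $U=V_i+\Psi_i$. Here $\Psi_i$ is convex by Prékopa's theorem, and $\Psi_i'(X_i)=\mathbb E[a_i\cdot\nabla\Phi(AX)\mid X_i]$. Hence $e_i=\operatorname{Cov}(\Psi_i'(X_i),X_i)\ge0$.

On the range of $A$, the vector $Z=AX$ has density $e^{-\Phi-\Psi}$ with $\Psi$ convex. Integration by parts gives

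$$
\sum_ie_i=\mathbb E\big[\nabla\Phi(Z)\cdot(Z-\mathbb EZ)\big]=\operatorname{rank}A-\mathbb E\big[\nabla\Psi(Z)\cdot(Z-\mathbb EZ)\big].
$$

The last expectation is nonnegative because $\nabla\Psi$ is monotone. In case (II), subtract $\nabla\Phi(\mathbb EZ)$ in the middle expression and use the Lipschitz bound.

(b) Let $\sigma^2=\operatorname{Var}X_i$. Let $\tau>0$ be the Stein kernel of $X_i$, that is, the tame solution of $U'\tau-\tau'=x-\mathbb EX_i$. Thus $\operatorname{Cov}(h,X_i)=\mathbb E[\tau h']$ and $\mathbb E\tau=\sigma^2$. Differentiating the equation for $\tau$ and integrating against $h$ gives

$$
\mathbb Eh=\mathbb E[h'\tau']+\mathbb E[hU''\tau]. \tag{8}
$$

Taking $h=\tau$ shows that $\mathbb E\tau'^2+\mathbb E[U''\tau^2]=\sigma^2$. Taking $h=1$ shows that $\mathbb E[V_i''\tau]=1-e_i\ge1/2$. Now use $0\le V_i''\le U''$, and (8) with $h=|g-\mathbb Eg|$:

$$
\begin{aligned}
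\tfrac12|\mathbb Eg|&\le|\mathbb E[V_i''\tau g]|+\mathbb E\big[U''\tau\,|g-\mathbb Eg|\big]\\
&\le\sigma\big(\mathbb E[V_i''g^2]\big)^{1/2}+\mathbb E|g-\mathbb Eg|+\sigma(\mathbb Eg'^2)^{1/2}.
\end{aligned}
$$

The middle term is at most $\sqrt{12}\,\sigma(\mathbb Eg'^2)^{1/2}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Proposition 2.* There are finitely many possible sets $G_1$, and $R$ converges under smoothing. After doubling $r$, we may therefore assume that $\pi$ is as in Lemma 1. We also scale the coordinates so that all $\sigma_i=1$.

Let $J$ be any nonempty index set and put $\lambda=\|R_{JJ}\|_{op}$. We claim that deleting at most $\lceil24r\kappa\rceil$ indices from $J$ leaves a set $J'$ with

$$
\|R_{J'J'}\|_{op}\le600+\lambda/2. \tag{9}
$$

Starting from $\lambda\le d$ and repeating this $\lceil\log_2d\rceil$ times proves the proposition.

*A Gaussian observation.* As in stochastic localization [10, 15], put $t=1/(\kappa\lambda)$ and observe $Y=X_J+t^{-1/2}Z$, with $Z$ an independent standard normal vector. Given $Y$, the law of $X$ has the form (2), with $V_i$ replaced by

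$$
\widetilde V_i(x)=V_i(x)+\tfrac t2(x-Y_i)^2\quad(i\in J),\qquad \widetilde V_i=V_i\quad(i\notin J).
$$

*An ordering.* Suppose that some indices have been ordered, and let $I$ be the set of the remaining ones. Apply Lemma 1(a) to the law of $X_I$ given $(Y,X_{I^c})$. It gives $\sum_{i\in I}\mathbb Ee_i\le r$. In case (II) this uses the fact that conditioning decreases covariance on average. Choose as the next index an $i\in I$ with $\mathbb Ee_i\le r/|I|$.

The resulting order is deterministic, and we relabel it $1,\dots,d$. Let $\mathcal G_i$ be the event that $e_i\le1/2$ for the law of $X_{\ge i}$ given $(Y,X_{<i})$. Let $J'$ consist of the members of $J$ that are not among the last $\lceil24r\kappa\rceil$ indices. By Markov's inequality,

$$
\mathbb P(\mathcal G_i^c)\le1/(12\kappa)\qquad(i\in J'). \tag{10}
$$

*A triangular field.* Fix a unit vector $\theta$ supported on $J'$. Given $Y$, we solve

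$$
\nabla^*u=f,\qquad f(x)=\theta\cdot\big(x-\mathbb E[X\mid Y]\big),
$$

for the conditional density, with $u_i$ depending only on $x_{\le i}$. This is the linearization of the Knothe map, which was applied to Gibbs samplers in [1].

Let $\nu_i$ be the density of $X_{\le i}$ given $Y$, and let $f_i=\mathbb E[f\mid Y,X_{\le i}]$. Define $u_i$ recursively by

$$
\nu_iu_i=\int_{x_i}^\infty\Big(\nu_if_i+\sum_{j<i}\partial_j(\nu_iu_j)\Big)\,dx_i .
$$

Then $-\sum_{j\le i}\partial_j(\nu_iu_j)=\nu_if_i$, which for $i=d$ is the required equation. By the same identity for $i-1$, the integral over the whole line vanishes. So the integration may always be taken away from the conditional mode, and regularity shows that $u_i$ is tame.

Put

$$
v=\mathbb E\operatorname{Var}(\theta\cdot X\mid Y),\qquad Q_i=\mathbb E\big[(\partial_iu_i)^2+\widetilde V_i''u_i^2\big].
$$

Since $\nabla u$ is triangular and $\Phi$ is convex, (7) gives $\sum_iQ_i\le v$.

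*The estimate.* Let $i\in J'$. On $\mathcal G_i$ we apply Lemma 1(b) to $u_i$, conditionally on $(Y,X_{<i})$. The conditional variance of $X_i$ has mean at most $1$, so the Cauchy–Schwarz inequality gives

$$
\big(\mathbb E[u_i1_{\mathcal G_i}]\big)^2\le100Q_i .
$$

Since $\widetilde V_i''\ge t$, we have $\mathbb Eu_i^2\le Q_i/t$. By (10),

$$
\big(\mathbb E[u_i1_{\mathcal G_i^c}]\big)^2\le\frac{Q_i}{12\kappa t}=\frac{\lambda Q_i}{12}.
$$

Integration by parts gives $v=\sum_i\theta_i\mathbb Eu_i$. Therefore

$$
v^2\le\sum_{i\in J'}(\mathbb Eu_i)^2\le(200+\lambda/6)\,v .
$$

Finally, $Y$ has Poincaré constant at most $\kappa\lambda+1/t=2/t$. The function $y\mapsto\mathbb E[\theta\cdot X\mid Y=y]$ has gradient $t\operatorname{Cov}(X_J\mid Y)\theta$. As $\operatorname{Cov}(X_J\mid Y)\preceq I/t$, the squared length of this gradient is at most $t\operatorname{Var}(\theta\cdot X\mid Y)$. Hence $\operatorname{Var}\mathbb E[\theta\cdot X\mid Y]\le2v$, and

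$$
\operatorname{Var}(\theta\cdot X)\le3v\le600+\lambda/2 .
$$

This proves (9). $\square$

### 7.3 The compensating parameters

From now on the coordinates in $J$ are scaled so that $\sigma_j=1$.

**Proposition 3** *For every index set $J$ and every $0<\delta<1$, there are a set $G_2\subset J$ with $|G_2|\le C(r/\delta)\log d$ and weights supported on $G_2$ such that (4) holds with $F=J\setminus G_2$.*

*Proof.* Call $w\in[0,1]^J$ *$\delta$-balanced* if $w_ja_ja_j^T\preceq\delta\Gamma_w$ for all $j$. The coordinatewise maximum of $\delta$-balanced vectors is $\delta$-balanced. Put $b=\lceil2r/\delta\rceil$.

First, every $S\subset J$ supports a $(\delta/2)$-balanced vector with $w_j=1$ for all but at most $b$ indices $j\in S$. This is the reweighting lemma of Cohen et al. [7], and we include the short argument. For $\epsilon>0$, maximize $\sum_jw_j$ over the vectors supported on $S$ that satisfy

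$$
w_j\,a_j^T(\Gamma_w+\epsilon I)^{-1}a_j\le\delta/2\qquad(j\in S).
$$

Increasing one weight only relaxes the other constraints, so equality holds whenever $w_j<1$. The left sides sum to at most $r$, in both cases (I) and (II). Hence at most $b$ weights on $S$ are less than $1$. Now take a limit point as $\epsilon\to0$.

Say that a set *covers* an index $i$ outside it if it supports a $\delta$-balanced $w$ with $a_ia_i^T\preceq\delta\Gamma_w$. In the vector just constructed, setting to zero a weight $w_i=1$ leaves a matrix that is at least $\Gamma_w/2$. So in every set $S$, all but at most $b$ members $i$ are covered by $S\setminus\{i\}$.

We finish with a sampling argument in the style of Clarkson [6]. Let $I$ be the set of indices in $J$ that are neither chosen nor covered so far. If $|I|\ge2b$, take a uniform subset $S\subset I$ of size $2b$ and a uniform $i\in S$. Then $S\setminus\{i\}$ covers $i$ with probability at least $1/2$. Thus some $2b-1$ members of $I$ cover at least half of the others. Add them to $G_2$ and repeat. When $|I|<2b$, add all of $I$.

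There are at most $\log_2d+1$ rounds. The coordinatewise maximum of the weight vectors used for covering satisfies (4). $\square$

### 7.4 The variance inequality

**Proposition 4** *Suppose that (3) and (4) hold with $\lambda\ge1$ and $\delta\le c/(\lambda L^2\log^2d)$, where $c$ is a sufficiently small absolute constant. Then (5) holds.*

We argue by duality, writing a test function as a divergence, as in [8, 16]. The new step is to express the vector field as an average of fields that move only the parameters in $G\cup T$ and have essentially the same effect on $Ax$. The curvature of $\Phi$, however large, then adds no cost.

*Proof.* Translate so that $\mathbb EX=0$, and scale the coordinates in $G_1$ to have variance $1/d$. This does not affect (4) or (5), and it gives $\|\Sigma\|_{op}\le\lambda+1$.

*Step 1: making each prior in $G_2$ affine on a window.* Let $j\in G_2$. The negative log-density of $X_j$ is $V_j$ plus a convex function, and it is bounded on $[-2c_1,2c_1]$. Hence the measure $V_j''$ has mass at most $C$ on $[-c_1,c_1]$. Define

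$$
v_j(x)=\tfrac12\int_{[-c_1,c_1]}|x-x'|\,V_j''(dx').
$$

This function is convex and $C$-Lipschitz, and $0\le v_j\le C_1$ on $[-c_1,c_1]$ for an absolute $C_1$. The difference $V_j-v_j$ is convex, and it is affine on that interval.

Introduce the variables $h_j=v_j(X_j)+E_j$, with $E_j$ independent standard exponentials. Write $y_j=(x_j,h_j)$ for $j\in G_2$ and $y_j=x_j$ otherwise. The enlarged vector has density proportional to

$$
\exp\Big(-\sum_jU_j(y_j)-\Phi(Ax)\Big).
$$

Here $U_j=V_j$ for $j\notin G_2$. For $j\in G_2$ we have $U_j(x,h)=V_j(x)-v_j(x)+h$ when $h\ge v_j(x)$, and $U_j=+\infty$ otherwise. This function is convex, and it is affine on the rectangle $[-c_1,c_1]\times[C_1,C_1+3]$.

Fix a smooth $\omega:\mathbb R^2\to[0,1]$ that is supported in the interior of this rectangle and equals $1$ on $[-c_1/3,c_1/3]\times[C_1+1,C_1+2]$. Then $\mathbb E\omega(y_j)\ge2c_2$ for an absolute $c_2>0$. By the Poincaré inequality for $X$, the enlarged vector has covariance at most $C\kappa\lambda I$.

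Now smooth the enlarged density as in Sec. 7.1, without the quadratic term. Until the last line of the proof we work with an approximant of large index. It has these properties:

- $\nabla^2U_j=0$ on the support of $\omega$, for $j\in G_2$;
- $\mathbb E\omega(y_j)\ge c_2$, for $j\in G_2$;
- its Poincaré constant is at most $K=C\kappa^2\lambda$.

By the hypothesis on $\delta$, we may take $\delta KL^2$ to be less than any given absolute constant.

*Step 2: enough compensating parameters lie in their windows.* We work on the range of $\Gamma_w$, with the norm $|z|_*^2=z^T\Gamma_w^{-1}z$. By (4), this range contains $a_i$ for $i\in F$ and $a_j$ whenever $w_j>0$, and

$$
|a_i|_*^2\le\delta,\qquad w_j|a_j|_*^2\le\delta .
$$

Sums involving $w_j$ run over the indices with $w_j>0$. If the range is $\{0\}$, take $\chi=1$ and $b=0$ in what follows. Put

$$
\Gamma(y)=\gamma I+\sum_jw_j\,\omega(y_j)\,a_ja_j^T,\qquad
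\widetilde\Gamma=\Gamma_w^{-1/2}\,\Gamma\,\Gamma_w^{-1/2}.
$$

Then $\mathbb E\widetilde\Gamma\succeq c_2I$. Summing over all scalar variables $k$,

$$
\sum_k(\partial_k\widetilde\Gamma)^2\preceq C\delta I. \tag{11}
$$

We use the moment argument of Huang and Tropp [14]. Let $W$ be the difference of two independent copies of $\widetilde\Gamma$, and let $q$ be odd. Then $\mathbb EW^q=0$ by symmetry. Diagonalizing $W$ shows that

$$
\|\partial_kW^q\|_{HS}^2\le2q^2\operatorname{tr}\big((\partial_kW)^2W^{2q-2}\big).
$$

The Poincaré inequality, applied to each entry of $W^q$, therefore gives

$$
\mathbb E\operatorname{tr}W^{2q}\le CK\delta q^2\,\mathbb E\operatorname{tr}W^{2q-2}.
$$

As $\operatorname{rank}W\le d$, Hölder's inequality yields $\mathbb E\operatorname{tr}W^{2q}\le d\,(CK\delta q^2)^q$. Take an odd $q\in[6L,6L+2]$. By the inequalities of Jensen and Markov,

$$
\mathbb P\big(\lambda_{\min}(\widetilde\Gamma)<c_2/2\big)\le de^{-q}\le e^{-5L}.
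$$

Let $\chi$ be the continuous function of $\lambda_{\min}(\widetilde\Gamma)$ that is $0$ below $c_2/4$, is $1$ above $c_2/2$, and is linear in between. By (11), $\lambda_{\min}(\widetilde\Gamma)$ is $C\sqrt\delta$-Lipschitz. Thus

$$
|\nabla\chi|^2\le C\delta,\qquad\mathbb P(\chi<1)\le e^{-5L}. \tag{12}
$$

*Step 3: the random field.* Let $\varphi\in C_c^\infty$, $u=\nabla\varphi$ and $g=\nabla^*u$. Write $u_j$ for the component of $u$ along $y_j$, and $Au$ for $A$ applied to the $x$-components. By (7) and the Poincaré inequality,

$$
\|g\|_2^2=\mathbb E\Big[\|\nabla u\|_{HS}^2+\sum_j\nabla^2U_j(u_j,u_j)+\nabla^2\Phi(Au,Au)\Big],
\qquad\mathbb E|u|^2\le K\|g\|_2^2 . \tag{13}
$$

Given $T$, put $\rho_i=(n/s)1_{\{i\in T\}}$ for $i\in F$ and $\rho_j=1$ for $j\in G$. Let $\rho u$ be the field with components $\rho_ju_j$. On the support of $\chi$ define

$$
z=\sum_{i\in F}(1-\rho_i)u_ia_i,\qquad\ell=\Gamma(y)^{-1}z .
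$$

Let $b$ be the field whose $x_j$-component is $w_j\omega(y_j)\,a_j\cdot\ell$ for $j\in G_2$, with all other components zero. Finally set

$$
\xi=\chi\,(\rho u+b).
$$

This is a compactly supported Lipschitz field, with components only along $y_j$ for $j\in G\cup T$. Since $\mathbb E_Tz=0$ and $b$ is linear in $z$, and since $A(\rho u)=Au-z$ and $Ab=z-\gamma\ell$, we have

$$
\mathbb E_T\xi=\chi u,\qquad A\xi=\chi\,(Au-\gamma\ell). \tag{14}
$$

*Step 4: its cost.* The covariance matrix of $(\rho_i)_{i\in F}$ is at most $(n/s)I$. Therefore

$$
\mathbb E_T|z|_*^2\le\delta\,\frac ns\,|u|^2,\qquad
\mathbb E_T\sum_k|\partial_kz|_*^2\le\delta\,\frac ns\,\|\nabla u\|_{HS}^2 . \tag{15}
$$

On the support of $\chi$ we have $\Gamma(y)\succeq(c_2/4)\Gamma_w$, so that

$$
|b|^2+\gamma|\ell|^2\le\sum_jw_j(a_j\cdot\ell)^2+\gamma|\ell|^2=\ell^T\Gamma_w\ell\le C|z|_*^2 . \tag{16}
$$

This bound holds with any vector of the range in place of $z$. A derivative of $b$ can fall in three places, with the following contributions to $\|\nabla b\|_{HS}^2$.

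- On $z$: at most $C\sum_k|\partial_kz|_*^2$, by (16).
- On the factor $\omega(y_j)$: at most $C\sum_jw_j^2(a_j\cdot\ell)^2\le C|z|_*^2$.
- On $\Gamma(y)^{-1}$: a derivative in $y_j$ replaces $z$ by $-w_j\,\partial_k\omega(y_j)\,(a_j\cdot\ell)\,a_j$. By (16) the total is at most $C\sum_jw_j^2|a_j|_*^2(a_j\cdot\ell)^2\le C|z|_*^2$.

Moreover $\nabla^2\Phi(\gamma\ell,\gamma\ell)\le\gamma|\ell|^2$, and in case (I) both sides vanish. Combining these bounds with (12), (13) and (15), we obtain

$$
\mathbb E_T\mathbb E\Big[\|\nabla\xi-\chi\rho\nabla u\|_{HS}^2+\chi^2\,\nabla^2\Phi(\gamma\ell,\gamma\ell)\Big]\le C\delta K\,\frac ns\,\|g\|_2^2 . \tag{17}
$$

The correction $b$ does not meet the curvature of the priors, because $\nabla^2U_j=0$ wherever $b_j\ne0$. Hence

$$
\nabla^2U_j(\xi_j,\xi_j)=\chi^2\rho_j^2\,\nabla^2U_j(u_j,u_j).
$$

Apply (7) to $\xi$ and bound $\operatorname{tr}((\nabla\xi)^2)$ by $\|\nabla\xi\|_{HS}^2$. The result is a nonnegative quadratic form in the triple $(\nabla\xi,\chi\rho u,A\xi)$.

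For the triple $(\chi\rho\nabla u,\chi\rho u,\chi Au)$, the mean of this form is at most $(n/s)\|g\|_2^2$, by (13) and $\mathbb E_T\rho_j^2\le n/s$. The difference of the two triples is controlled by (14) and (17). The triangle inequality gives

$$
\big(\mathbb E_T\|\nabla^*\xi\|_2^2\big)^{1/2}\le\big(1+C\sqrt{\delta K}\big)\sqrt{n/s}\;\|g\|_2 . \tag{18}
$$

Put $\zeta=1/(7L)$. We choose the constant in the hypothesis so that $C\sqrt{\delta K}\le\zeta$, both in (18) and below.

*Step 5: duality.* Let $f$ be a bounded function of $x$. Let $f_T$ be a version of $\mathbb E_\pi[f\mid x_{F\setminus T}]$ for the original density, bounded by $\|f\|_\infty$. It does not depend on the variables that $\xi$ moves, so $\mathbb E[f_T\nabla^*\xi]=0$. By (14),

$$
\mathbb E[fg]=\mathbb E_T\mathbb E\big[(f-f_T)\nabla^*\xi\big]+\mathbb E\big[f\,\big((1-\chi)g+\nabla\chi\cdot u\big)\big].
$$

The first term is bounded by means of (18). For the second we use (12), (13) and the fact that $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. With $\mathcal D=\mathbb E_T\mathbb E(f-f_T)^2$, this gives

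$$
|\mathbb E[fg]|\le(1+\zeta)\Big(\sqrt{(n/s)\mathcal D}+e^{-5L/2}\|f\|_\infty\Big)\|g\|_2 .
$$

The functions $g=\nabla^*\nabla\varphi$ are dense among the mean zero functions in $L^2$ (cf. [8]). Indeed, a function $h\in L^2$ orthogonal to all of them is a smooth solution of $\nabla^*\nabla h=0$, and integration against cutoff functions shows that it is constant.

Taking the supremum over $g$ and squaring, we get

$$
\operatorname{Var}f\le(1+\zeta)^3\Big(\frac ns\,\mathcal D+\zeta^{-1}e^{-5L}\|f\|_\infty^2\Big)
\le\Big(1+\frac1L\Big)\frac ns\,\mathcal D+\eta\|f\|_\infty^2 .
$$

The functions $f$ and $f_T$ are bounded and do not depend on the approximant. Convergence in total variation therefore gives (5). $\square$

### 7.5 Proof of Theorem 1

Choose $G_1$ by Proposition 2. Choose $G_2$ by Proposition 3, with $\delta=c/(L^2\log^2d)$. Both sets can be selected by testing (3) and (4), which involve $\pi$ only through $A$, $\gamma$ and $\Sigma$. Their total size is at most $CrL^2\log^3d$, and Proposition 4 gives (5).

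For (6), let $f_t=P_s^t(d\mu/d\pi)$ and $v_t=\operatorname{Var}_\pi f_t=\chi^2(\mu P_s^t\,\|\,\pi)$. Then $0\le f_t\le M$ and $v_0\le M$. As $P_s$ is self-adjoint with spectrum in $[0,1]$, we have $v_{t+1}\le v_t-\mathcal E_s(f_t)$. By (5),

$$
v_{t+1}\le\Big(1-\frac s{2n}\Big)v_t+\frac s{2n}\,\eta M^2 ,
$$

and iteration gives (6). $\square$
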